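# Diffusion Models Recover Mixtures of Low-Rank Gaussians: An Elementary Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Zhang, Chen, Ma, and Qu studied diffusion models trained on a mixture of $K$ low-rank Gaussians. Their main theorem states that global minimizers of the training loss recover the underlying subspaces from a number of samples linear in the intrinsic dimension $d$. Its proof invokes a concentration theorem for data-dependent subsets, Wedin's theorem, and the Rudelson–Vershynin theorem. We give a short proof that uses none of these. It rests on a comparison of least-squares residuals and two elementary lemmas, both proved here. It also weakens the hypotheses: $2Kd$ samples per component suffice, in place of order $K^6d\log K$, and the noise need not vanish as the sample size grows.

One correction is unavoidable. The original error bound for a component involves only that component's noise. We prove this bound when the learned subspaces vary freely, but show that it is false when they are constrained to be mutually orthogonal, as in the original statement. Under that constraint, we prove the bound with one additional term and show that this term is attained up to a constant.

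## 1 Introduction

Diffusion models generate data by learning to remove Gaussian noise [HJA20]. For generic densities, the number of samples they need is exponential in the ambient dimension [OAS23], so explanations of their success often appeal to low-dimensional structure [CHZW23]. Wang et al. [WZZ+26] isolated a model in which this effect can be analyzed exactly. The data follow a mixture of low-rank Gaussians (MoLRG), and the denoiser projects onto one of $K$ learned subspaces. Training then amounts to subspace clustering. Their main result, Theorem 4, asserts that the sample size needed for recovery is linear in the subspace dimension.

Although the model is simple, the analysis is substantial. The learned clusters depend on the data, and [WZZ+26] handle this with a concentration theorem developed in a separate paper [LWB26]. Their error bounds further rely on singular subspace perturbation theory [Wed72] and the main theorem of [RV09]. This leads to the question studied here:

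> *Can subspace recovery by diffusion models be derived from elementary facts about least squares and Gaussian vectors?*

### 1.1 Our Contributions

We answer this question affirmatively. A global minimizer fits the data at least as well as the true subspaces do, so its residual is at most the total noise. A subspace that fits a well-conditioned set of samples from one component must be close to that component's subspace. Applying this observation to a $1/K$ fraction of each component recovers all labels. Applying it to the whole component gives the error bound.

- *A self-contained proof under weaker hypotheses.* We use no covering argument, covariance concentration, or perturbation theorem. The failure of recovery below $d$ samples becomes a dimension count. The same lemmas prove the single-Gaussian result, Theorem 2 of [WZZ+26].

- *A necessary correction.* Theorem 4(i) of [WZZ+26] is false as printed (Proposition 1). Its proof splits the objective into $K$ separate PCA problems, although the orthogonality constraint couples them. One can either drop the constraint and keep the bound, or keep the constraint and add a term to the bound. Theorem 3 proves both versions.

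### 1.2 Notation and Organization

**Notation.** We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle B,C\rangle=\operatorname{tr}(BC^T)$. The set $\mathcal O^{n\times d}$ consists of the $n\times d$ matrices with orthonormal columns. All projectors are orthogonal projectors. For $G\in\mathbb R^{d\times m}$ with $m\ge d$, its smallest singular value is $\sigma_d(G)=\min_{\|v\|=1}\|G^Tv\|$. The submatrix of $B$ with columns indexed by $J$ is $B_J$.

**Organization.** Section 2 describes the model, and Section 3 states the results. Section 4 compares our argument with earlier work, and Section 5 concludes. Appendix A contains the proofs, and Appendix B proves the two lemmas they use.

## 2 Problem Setup

We work in the setting of [WZZ+26, Assumptions 1–3].

### 2.1 Preliminaries on the Training Loss

Given samples $x^{(1)},\dots,x^{(N)}\in\mathbb R^n$, a denoiser $x_\theta$ is trained by minimizing

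$$
\ell(\theta)=\frac1N\sum_{i=1}^N\int_0^1\lambda_t\,\mathbb E_{\xi\sim\mathcal N(0,I_n)}\big\|x_\theta(s_tx^{(i)}+\gamma_t\xi,t)-x^{(i)}\big\|^2\,\mathrm dt. \tag{1}
$$

Here $s_t>0$ and $\gamma_t\ge0$ specify the forward process, and the weight $\lambda_t>0$ is integrable.

### 2.2 Mixture of Low-Rank Gaussians

**Assumption 1.** Let $[U_1^\star,\dots,U_K^\star]\in\mathcal O^{n\times dK}$, where each block has $d$ columns. The samples are

$$
x^{(i)}=y_i+e_i,\qquad y_i=U_{z_i}^\star a_i,
$$

where the labels $z_i$ are uniform on $[K]$, $a_i\sim\mathcal N(0,I_d)$, and all these variables are independent. The noise vectors $e_i$ are arbitrary and may depend on the labels and coefficients.

We write

$$
P_k=U_k^\star U_k^{\star T},\quad C_k^\star=\{i:z_i=k\},\quad N_k=|C_k^\star|,\quad N_{\min}=\min_kN_k.
$$

The matrices $X,Y,A,E$ have columns $x^{(i)},y_i,a_i,e_i$, respectively. We measure the noise by

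$$
\delta=\max_i\|e_i\|,\qquad \varepsilon=\|E\|_F,\qquad \omega_k^2=\sum_{i\in C_k^\star}\|e_i\|^2,\qquad \nu_k^2=\sum_{i\notin C_k^\star}\|P_ke_i\|^2.
$$

Thus $\omega_k$ is the noise of component $k$, and $\nu_k$ is the noise that leaks into its subspace from the other components.

### 2.3 Network Parameterization

**Assumption 2.** The parameter is $\theta=(U_1,\dots,U_K)$ with $U_k\in\mathcal O^{n\times d}$. Sample $i$ is assigned to the smallest index $k$ maximizing $\|U_k^Tx^{(i)}\|$, and $C_k(\theta)$ is the set of samples assigned to $k$. For $i\in C_k(\theta)$, the denoiser in the $i$-th term of (1) is

$$
x_\theta(x_t,t)=\frac{s_t}{s_t^2+\gamma_t^2}\,U_kU_k^Tx_t.
$$

We consider two feasible sets:

$$
\Theta_{\rm free}=(\mathcal O^{n\times d})^K,\qquad \Theta_\perp=\{\theta:[U_1,\dots,U_K]\in\mathcal O^{n\times dK}\}.
$$

The first is the usual one in $K$-subspace clustering [LWB26]. The second is the one specified in [WZZ+26]. For a global minimizer $\hat\theta=(\hat U_1,\dots,\hat U_K)$ over either set, we write $Q_k=\hat U_k\hat U_k^T$.

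## 3 Sample Complexity Analysis for Learning MoLRG

Assumptions 1 and 2 hold throughout. We begin with the equivalence in [WZZ+26, Theorems 1 and 3], expressed through residuals.

**Theorem 1.** *There are numbers $b_0$ and $b_1>0$, independent of $\theta\in\Theta_{\rm free}$, such that $\ell(\theta)=b_0+b_1R(\theta)$, where*

$$
R(\theta):=\sum_{i=1}^N\min_k\|(I-U_kU_k^T)x^{(i)}\|^2=\|X\|_F^2-\sum_{k=1}^K\sum_{i\in C_k(\theta)}\|U_k^Tx^{(i)}\|^2.
$$

The proof is in Appendix A.1. The true parameter $\theta^\star=(U_1^\star,\dots,U_K^\star)$ lies in both feasible sets, so a minimizer over either one satisfies

$$
R(\hat\theta)\le R(\theta^\star)\le\varepsilon^2. \tag{2}
$$

### 3.1 A Warm-Up Study: A Single Component

For $K=1$, the two feasible sets coincide and minimizing $R$ is PCA.

**Theorem 2.** *Let $K=1$.*

*(i) If $N\ge d$, then with probability at least $1-2^{-(N-d+1)}$, every minimizer of (1) satisfies*

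$$
\|Q_1-P_1\|_F\le\frac{68\,\varepsilon}{\sqrt N-\sqrt{d-1}}.
$$

*(ii) If $N<d$, then for every dataset some minimizer satisfies*

$$
\|Q_1-P_1\|_F\ge\sqrt{2\min\{d-N,\,n-d\}}.
$$

The proof is in Appendix A.2. This contains [WZZ+26, Theorem 2], and it removes the noise term and the failure probability from part (ii).

### 3.2 Learning a Mixture of Low-Rank Gaussians

We now state the main theorem. Its hypotheses involve the realized counts $N_k$, so its probability is conditional on the labels.

**Theorem 3.** *There are absolute constants $c_0,c_1>0$ such that the following hold for $K\ge2$.*

*(i) Suppose that $N_{\min}\ge2Kd$. With probability at least $1-2N\exp(-2d)$, the following is true whenever the noise satisfies*

$$
\delta\le c_0\sqrt{\frac{N_{\min}}{K^5N}}. \tag{3}
$$

*For every minimizer $\hat\theta$ of (1), there is a permutation $\Pi$ such that, for all $k$, we have $C_{\Pi(k)}(\hat\theta)=C_k^\star$ and*

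$$
\|Q_{\Pi(k)}-P_k\|_F\le\frac{c_1\,\omega_k}{\sqrt{N_k}}\qquad\text{if the feasible set is }\Theta_{\rm free}, \tag{4}
$$

$$
\|Q_{\Pi(k)}-P_k\|_F\le\frac{c_1\sqrt{\omega_k^2+\nu_k^2}}{\sqrt{N_k}}\qquad\text{if the feasible set is }\Theta_\perp. \tag{5}
$$

*(ii) If $N_k<d$ for some $k$, then rank-$d$ PCA on the true cluster $C_k^\star$ has an optimal projector $Q$ with*

$$
\|Q-P_k\|_F\ge\sqrt{2\min\{d-N_k,\,n-d\}}.
$$

The proof is in Appendix A.3. For comparison, [WZZ+26, Theorem 4(i)] assumes, for a sufficiently small absolute constant $c_\delta$, that

$$
d\gtrsim\log N,\qquad N_{\min}\gtrsim K^6(d\log K+\log N),\qquad \delta\le c_\delta\min\Big\{\frac{N_{\min}}{K^3N\sqrt d},\frac{\sqrt d}{N}\Big\}. \tag{6}
$$

It claims that, with probability $1-N^{-\Omega(1)}$, every minimizer over $\Theta_\perp$ satisfies

$$
\|Q_{\Pi(k)}-P_k\|_F\le\frac{c\,\omega_k}{\sqrt{N_k}-\sqrt{d-1}}\quad\text{for all }k, \tag{7}
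$$

for a constant $c$ and some permutation $\Pi$. The two statements are related as follows.

- *The original hypotheses imply ours.* We have $K^6d\log K\ge2Kd$ and $N_{\min}/(K^3N\sqrt d)\le\sqrt{N_{\min}/(K^5N)}$. Our failure probability is at most $2/N$ once $d\ge\log N$, while the original proof uses $d\ge16\log N$. For balanced clusters, (3) allows $\delta$ of order $K^{-3}$, independently of $N$.

- *The original conclusions.* Inequality (4) implies (7) over $\Theta_{\rm free}$. Our part (ii) implies Theorem 4(ii) of [WZZ+26], which subtracts a noise term from the same lower bound and allows a positive failure probability.

- *The size of the correction.* Over $\Theta_\perp$, inequality (5) gives (7) for every component with $\nu_k\lesssim\omega_k$. Moreover, $\sum_k\nu_k^2\le\varepsilon^2=\sum_k\omega_k^2$. Hence the original bound always survives in the summed form
$$
\sum_kN_k\|Q_{\Pi(k)}-P_k\|_F^2\le2c_1^2\sum_k\omega_k^2.
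$$

### 3.3 Necessity of the Correction

In the following example, the noise tilts the second component toward the first. An orthogonal pair of subspaces cannot fit both exactly, so the error is shared between them. The samples are i.i.d.

**Proposition 1.** *Let $K=2$, $n=2d$, $N=d^3$, and $\eta=N^{-2}$. Set $e_i=0$ if $z_i=1$, and $e_i=\eta U_1^\star a_i$ if $z_i=2$. With probability tending to one as $d\to\infty$, the conditions (6) hold, $\omega_1=0$, and every minimizer over $\Theta_\perp$ satisfies*

$$
\min_{l\in\{1,2\}}\|Q_l-P_1\|_F\ge\frac{\nu_1}{9\sqrt{N_1}}>0.
$$

The proof is in Appendix A.4. Thus no choice of constants makes (7) valid over $\Theta_\perp$, and (5) is attained up to an absolute factor.

## 4 Discussion on Related Results

**The original proof.** From [WZZ+26] we retain the reduction to subspace clustering and the plan of recovering the labels first. We also retain the pigeonhole choice of a learned cluster containing a $1/K$ fraction of a true one. The remaining steps compare as follows.

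| Step | [WZZ+26] | This work |
|---|---|---|
| Use of optimality | Expansion of the captured energy and two-sided norm concentration | Inequality (2) |
| Data-dependent subsets | [LWB26, Theorem 1] and an expansion of Gaussian quantiles | Union bound |
| Exact labels | Cross-subspace estimates and a count of misassigned samples | Triangle inequality |
| Error bound | [Wed72] and [RV09] | The same two lemmas, plus a trace identity for $\Theta_\perp$ |
| Failure below $d$ samples | [Wed72], [RV09], and an auxiliary optimization problem | Dimension count |

The first simplification makes room for the second. Our union bound gives a covariance lower bound of order $N_k/K^5$, weaker than the $N_k/K^3$ obtained from [LWB26]. We can afford this because (2) is at most $N\delta^2$, whereas the original optimality gap is bounded by $6\delta N\sqrt d+N\delta^2$.

**Smallest singular values.** The estimate in Lemma 2 is known. Chen and Dongarra [CD05] derive such a bound from the Wishart density, and [RV09] treats subgaussian matrices. Our short proof adapts the random test vector that Sankar, Spielman, and Teng used for square matrices [SST06, Theorem 3.3]. As [LWB26] note, a union bound based on ordinary concentration cannot handle small subset fractions. Combining the union bound with a small-ball estimate instead is an idea of Y. Wang [Wan14].

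**Subspace clustering and PCA.** Global minimizers of subspace clustering objectives were analyzed in [LZ11, LWB26]. Lemma 1 is standard and appears in trace form in [WZZ+26, LWB26]. Deriving PCA error bounds directly from optimality is in the spirit of Vu and Lei [VL13]. The symmetry used for (5) is the classical first-order condition of the orthogonal Procrustes problem [Sch66].

**Diffusion models on unions of subspaces.** Wu and Cai [WC26] obtain Wasserstein guarantees using a kernel score estimator, and Yang et al. [YLJ+26] study Gaussian mixtures within each subspace. These works concern different estimators. We know of no other proof of the recovery theorem considered here.

## 5 Conclusion & Future Directions

A residual comparison and one Gaussian small-ball estimate give both exact labels and subspace recovery in the MoLRG model. They also identify the extra error caused by forcing the learned subspaces to be orthogonal. It remains to close the gap between the $d$ samples per component that are necessary and the $2Kd$ that we use, and to treat softmax weights computed from the noisy input.

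## A Proofs in Section 3

### A.1 Proof of Theorem 1

Fix a sample $x$, let $Q$ be its assigned projector, and put $\alpha=s_t^2/(s_t^2+\gamma_t^2)\in(0,1]$. Since $\mathbb E\xi=0$ and $\mathbb E\|Q\xi\|^2=d$, the expectation in (1) equals

$$
\|\alpha Qx-x\|^2+\alpha(1-\alpha)d=\alpha(2-\alpha)\|(I-Q)x\|^2+(1-\alpha)^2\|x\|^2+\alpha(1-\alpha)d.
$$

Only the first term on the right depends on $\theta$, and its coefficient is positive. The assignment rule minimizes $\|(I-Q)x\|^2=\|x\|^2-\|Qx\|^2$ among the $K$ projectors. Integrate over $t$ and sum over the samples. ∎

### A.2 Proof of Theorem 2

(i) By (2), $\|(I-Q_1)Y\|_F\le\|(I-Q_1)X\|_F+\|E\|_F\le2\varepsilon$. Lemma 1 gives $\sigma_d(A)\|Q_1-P_1\|_F\le2\sqrt2\,\varepsilon$. By Lemma 2(b), with probability at least $1-2^{-(N-d+1)}$,

$$
\sigma_d(A)>\frac{N-d+1}{24\sqrt N}\ge\frac{\sqrt N-\sqrt{d-1}}{24}.
$$

The claim follows because $48\sqrt2<68$.

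(ii) Choose $b=\min\{d-N,n-d\}$ orthonormal vectors in $\ker P_1$. Together with the $N$ samples, they lie in some $d$-dimensional subspace. Its projector $Q$ has zero residual and is therefore optimal. By Lemma 1, $\|Q-P_1\|_F^2=2\|(I-P_1)Q\|_F^2\ge2b$, since $(I-P_1)Q$ fixes the $b$ chosen vectors. ∎

### A.3 Proof of Theorem 3

Set $\tau=\mathrm e^{-4}/24$, $c_0=\tau/12$, and $c_1=2\sqrt2/\tau$. Since $\varepsilon\le\sqrt N\delta$, condition (3) gives

$$
12\delta\le\tau,\qquad 12\varepsilon\le\tau K^{-2}\sqrt{N_{\min}/K}. \tag{8}
$$

We first recover the labels, for both feasible sets at once.

**Proposition 2.** *Suppose that $N_{\min}\ge2Kd$. With probability at least $1-2N\mathrm e^{-2d}$, we have $\sigma_d(A_{C_k^\star})>\tau\sqrt{N_k}$ for all $k$, and, whenever (3) holds, every minimizer recovers the true clusters up to a permutation.*

**Proof.** Put $m_k=\lceil N_k/K\rceil\ge2d$. Consider the following events:

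1. $\|a_i\|>\tau$ for every $i$.
2. $\sigma_d(A_{C_k^\star})>\tau\sqrt{N_k}$ for every $k$.
3. $\sigma_d(A_J)>\tau K^{-2}\sqrt{m_k}$ for every $k$ and every $J\subseteq C_k^\star$ with $|J|=m_k$.

By Lemma 2(a), the first fails for a given $i$ with probability at most $(\tau\sqrt{\mathrm e})^d\le\mathrm e^{-2d}$. By (10) in Lemma 2(b), the second fails for a given $k$ with probability at most $\mathrm e^{-2N_k}\le\mathrm e^{-2d}$, and the third with probability at most

$$
\binom{N_k}{m_k}(\mathrm e^{-4}K^{-2})^{m_k/2}\le(\mathrm eK)^{m_k}(\mathrm e^2K)^{-m_k}\le\mathrm e^{-2d}.
$$

The total failure probability is at most $(N+2K)\mathrm e^{-2d}\le2N\mathrm e^{-2d}$. Assume from now on that all three events hold.

Fix $k$. By the pigeonhole principle, some set $J\subseteq C_k^\star$ of size $m_k$ is assigned to a single index, which we call $\Pi(k)$. By (2),

$$
\|(I-Q_{\Pi(k)})Y_J\|_F\le\|(I-Q_{\Pi(k)})X_J\|_F+\|E_J\|_F\le2\varepsilon.
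$$

Event 3 and (8) give $\sigma_d(A_J)>12\varepsilon$, so Lemma 1 yields

$$
\|Q_{\Pi(k)}-P_k\|_F\le\frac{2\sqrt2}{12}<\frac14.
$$

Distinct true projectors are at distance $\sqrt{2d}>1/2$, so $\Pi$ is a permutation. For $i\in C_k^\star$ and $l\ne k$, we have $P_ky_i=y_i$, $P_ly_i=0$, and $\|y_i\|=\|a_i\|>4\delta$. Therefore

$$
\|Q_{\Pi(k)}x^{(i)}\|\ge\tfrac34\|y_i\|-\delta>\tfrac14\|y_i\|+\delta\ge\|Q_{\Pi(l)}x^{(i)}\|.
$$

Thus $C_{\Pi(k)}(\hat\theta)=C_k^\star$ for all $k$. ∎

**Proof of Theorem 3.** Part (ii) is Theorem 2(ii) applied to $C_k^\star$. For part (i), work on the event of Proposition 2 and renumber the learned subspaces so that $\Pi$ is the identity. Fix $k$ and abbreviate

$$
J=C_k^\star,\quad P=P_k,\quad Q=Q_k,\quad \Delta=P-Q,\quad \sigma=\sigma_d(A_J).
$$

Then $\sigma>\tau\sqrt{N_k}\ge12\varepsilon$, and Lemma 1 gives

$$
\sigma\|\Delta\|_F\le\sqrt2\,\|(I-Q)Y_J\|_F=\sqrt2\,\|\Delta Y_J\|_F. \tag{9}
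$$

*The feasible set $\Theta_{\rm free}$.* Replacing $Q$ by $P$ while keeping all assignments cannot reduce the total squared residual. Hence $\|(I-Q)X_J\|_F\le\|(I-P)X_J\|_F\le\omega_k$. It follows that $\|(I-Q)Y_J\|_F\le2\omega_k$, and (9) proves (4).

*The feasible set $\Theta_\perp$.* Here we rotate all the subspaces together. Let $\hat X$ have columns $Q_{z_i}x^{(i)}$. For every orthogonal matrix $O$, the parameter $O\hat\theta=(O\hat U_1,\dots,O\hat U_K)$ is feasible, so

$$
\|X-O\hat X\|_F^2\ge R(O\hat\theta)\ge R(\hat\theta)=\|X-\hat X\|_F^2.
$$

Thus $O=I$ maximizes $\langle M,O\rangle$, where $M=X\hat X^T$. Differentiating along $O=\exp(tS)$ for skew-symmetric $S$ shows that $M$ is symmetric.

Let $D$ be the diagonal $0/1$ matrix selecting the columns in $J$. Orthogonality of the true subspaces gives $PY=YD$, and orthogonality of the learned ones gives $Q\hat X=\hat XD$. Consequently,

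$$
F:=PX-XD=PE-ED\qquad\text{satisfies}\qquad F\hat X^T=PM-MQ.
$$

The columns of $F$ are $-(I-P)e_i$ for $i\in J$ and $Pe_i$ otherwise, so $\|F\|_F^2\le\omega_k^2+\nu_k^2$.

Since $M,Q,\Delta$ are symmetric, $\operatorname{tr}(MQ\Delta)=\operatorname{tr}(QM\Delta)$. Therefore

$$
\langle F,\Delta\hat X\rangle=\operatorname{tr}\big((PM-MQ)\Delta\big)=\operatorname{tr}(\Delta M\Delta)=\langle\Delta X,\Delta\hat X\rangle.
$$

Equivalently, $\|\Delta\hat X\|_F^2=\langle F-\Delta(X-\hat X),\Delta\hat X\rangle$. By (2), $\|X-\hat X\|_F\le\varepsilon$, so the Cauchy–Schwarz inequality gives

$$
\|\Delta\hat X\|_F\le\|F\|_F+\varepsilon\|\Delta\|_F.
$$

Combining this with (9) and $\|Y-\hat X\|_F\le2\varepsilon$, we obtain

$$
\sigma\|\Delta\|_F\le\sqrt2\,\|\Delta Y\|_F\le\sqrt2\,\|F\|_F+3\sqrt2\,\varepsilon\|\Delta\|_F.
$$

Since $3\sqrt2\,\varepsilon\le\sigma/2$, it follows that $\|\Delta\|_F\le2\sqrt2\,\|F\|_F/\sigma$. This proves (5). ∎

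### A.4 Proof of Proposition 1

The matrix $W_k=\sum_{i=1}^N\mathbf 1\{z_i=k\}a_ia_i^T$ is a sum of i.i.d. terms with mean $I/2$. Hence

$$
\mathbb E\|W_k/N-I/2\|_F^2\le\mathbb E\|a_1\|^4/N=d(d+2)/d^3\to0.
$$

By Chebyshev's inequality, with probability tending to one, $N_{\min}\ge N/3$ and all eigenvalues of $W_1,W_2$ lie in $[N/3,2N/3]$. On this event $\delta\le\eta\sqrt N=N^{-3/2}$. Thus (3) and (6) hold for large $d$, whatever the constants. Also $\omega_1=0$ and

$$
0<\nu_1^2=\eta^2\operatorname{tr}W_2\le2\eta^2dN_1.
$$

We may further assume the event of Proposition 2 and renumber the learned subspaces accordingly. Put $G_k=X_{C_k^\star}X_{C_k^\star}^T$ and $H=G_1-G_2$. Then

$$
\|H\|\le\max_k\|G_k\|\le(1+\eta^2)\tfrac{2N}{3}\le N,\qquad U_1^{\star T}HU_2^\star=-\eta W_2.
$$

Since $n=2d$, we have $Q_2=I-Q_1$. The symmetric matrix $M$ from Appendix A.3 is therefore $G_1Q_1+G_2Q_2=HQ_1+G_2$. So $H$ commutes with $Q_1$, and hence with $Q_2$. For either $l$,

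$$
\frac{\eta N\sqrt d}{3}\le\|U_1^{\star T}HU_2^\star\|_F\le\|P_1H-HP_1\|_F=\|(P_1-Q_l)H-H(P_1-Q_l)\|_F\le2N\|P_1-Q_l\|_F.
$$

Thus $\|P_1-Q_l\|_F\ge\eta\sqrt d/6\ge\nu_1/(9\sqrt{N_1})$. ∎

## B Auxiliary Results

The first lemma converts a small residual into a small subspace error.

**Lemma 1.** *Any two rank-$d$ projectors satisfy $\|P-Q\|_F^2=2\|(I-Q)P\|_F^2$. If $P=UU^T$ with $U\in\mathcal O^{n\times d}$, and $G\in\mathbb R^{d\times m}$ with $m\ge d$, then*

$$
\sigma_d(G)\,\|P-Q\|_F\le\sqrt2\,\|(I-Q)UG\|_F.
$$

**Proof.** Both sides of the identity equal $2d-2\operatorname{tr}(PQ)$. For the inequality, apply $\|G^Tv\|\ge\sigma_d(G)\|v\|$ to each row of $(I-Q)U$, and use $\|(I-Q)U\|_F=\|(I-Q)P\|_F$. ∎

The second lemma is the only probabilistic input to Theorems 2 and 3.

**Lemma 2.** *(a) If $\xi\sim\mathcal N(0,I_q)$ and $r>0$, then $\mathbb P(\|\xi\|\le r)\le(r\sqrt{\mathrm e/q})^q$.*

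*(b) Let $G\in\mathbb R^{d\times m}$ have independent standard normal entries, where $m\ge d$, and put $q=m-d+1$. For every $h>0$,*

$$
\mathbb P(\sigma_d(G)\le h)\le(12h\sqrt m/q)^q.
$$

*In particular, if $m\ge2d$ and $0<\kappa\le1/24$, then*

$$
\mathbb P(\sigma_d(G)\le\kappa\sqrt m)\le(24\kappa)^{m/2}. \tag{10}
$$

**Proof.** (a) By Markov's inequality, the probability is at most

$$
\mathrm e^{q/2}\,\mathbb E\exp\Big(-\frac{q\|\xi\|^2}{2r^2}\Big)=\mathrm e^{q/2}(1+q/r^2)^{-q/2}\le(\mathrm er^2/q)^{q/2}.
$$

(b) Take $g\sim\mathcal N(0,I_d)$ independent of $G$, and put $u=g/\|g\|$. Let $\rho$ be the distance from $G^Tu$ to the subspace $G^T(u^\perp)$. Given $g$, the vector $G^Tu$ is standard Gaussian in $\mathbb R^m$ and independent of this subspace, which almost surely has dimension $d-1$. So, given $g$, $\rho$ has the law of $\|\xi\|$ in (a).

Let $v$ be a unit vector, depending only on $G$, with $\|G^Tv\|=\sigma_d(G)$. Since $v\in\langle u,v\rangle u+u^\perp$, we have

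$$
|\langle g,v\rangle|\,\rho\le\sigma_d(G)\,\|g\|.
$$

The variable $\langle g,v\rangle$ is standard normal and independent of $G$. It is at least $\sqrt q$ with probability at least $7^{-q}$. Indeed, it has the law of $q^{-1/2}\sum_{j=1}^q\xi_j$, and each $\xi_j$ exceeds $1$ with probability greater than $1/7$. Using (a) conditionally on $g$, we get

$$
7^{-q}\,\mathbb P(\sigma_d(G)\le h)\le\mathbb P\big(\rho\le h\|g\|/\sqrt q\big)\le(h\sqrt{\mathrm e}/q)^q\,\mathbb E\|g\|^q.
$$

By the chi-square moment formula and the AM–GM inequality,

$$
(\mathbb E\|g\|^q)^2\le\mathbb E\|g\|^{2q}=d(d+2)\cdots(d+2q-2)\le(d+q-1)^q=m^q.
$$

Since $7\sqrt{\mathrm e}<12$, the first bound follows. If $m\ge2d$, then $q\ge m/2$, which gives (10). ∎
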